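# PERFECT BLIND SEPARATION OF NON-NEGATIVE SOURCES FROM GROSSLY CORRUPTED MIXTURES UNDER SPREAD CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies blind source separation (BSS) of $N$ non-negative, locally dominant sources from $M$ mixtures of length $L$, when an adversary overwrites part of the observed values. The convex analysis criterion of Chan, Ma, Chi and Wang is exact for error-free data. We give a criterion that remains exact under errors of unknown position and arbitrary size. It requires that the range of the mixing matrix and the span of the sources contain no vector concentrated on a few coordinates. This property must have a semidefinite certificate for the sources, and also for the mixing matrix if entire mixtures may fail. The conditions are void when no errors are allowed. For rational data the sources are found in polynomial time.

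For a class of random models with correlated sources, $M\gtrsim N$ and $L\gtrsim N^2\log 2N$, a small constant fraction of every sample and every mixture may be overwritten. Earlier worst-case guarantees allow a fraction $O(1/N)$. If also $M\gtrsim N^2\log 2N$, only the limit per sample is needed.

*Index Terms*— Blind separation, Non-negative sources, Gross errors, Robust principal component analysis, Semidefinite programming

## 1. INTRODUCTION

Non-negative sources can be separated without statistical independence if each of them is, at some sample, the only active source. Under this local dominance assumption, Chan, Ma, Chi and Wang [1], [2] showed that the sources are the extreme points of a polyhedron built from the affine hull of the observations. Their theorem concerns exact data. Imaging data, however, contain saturated values, dropouts and faulty channels, and one wrong entry can change the affine hull.

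Later work has treated small noise, both under local dominance [3], [4], [5] and under weaker geometric assumptions [6], [7]. Its error bounds grow with the size of the noise. Methods that reject outlying vectors [8], [9] rely on the remaining vectors being free of gross errors. When every sample and every observation is damaged, the available route to exact separation is to clean the data by robust principal component analysis (PCA). Robust PCA corrects a constant fraction of errors at *random* positions [10]. For *adversarial* positions [11]–[14], the best guarantees known to us allow a fraction of order $1/(\mu N)$ in each row and column, where $\mu\ge1$ is the coherence. Fractions independent of $N$ are known if the mixing matrix is given [15], or if the positions are given [16]. The hypothesis of [16] is a close relative of ours.

This paper extends the theorem of [1] to adversarial errors. The main contribution is a robust replacement for affine set fitting. It recovers the $1/(\mu N)$ guarantee in general, and reaches a constant fraction for the random models of Section 5. It needs neither $N$ nor a bound on any condition number.

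Several ingredients are borrowed. Expressing the data in terms of itself is familiar from [17]. The thresholding step and its analysis follow iterative hard thresholding [18] and its use in robust PCA [13], [14]. Sum-of-squares certificates that a subspace has no sparse vector come from [19], and related certificates are used against outliers in [9]. The new step is to impose such a certificate on the self-expression matrix, in place of a rank constraint.

## 2. SYSTEM MODEL

Let the sources $s_1,\dots,s_N\in\mathbb R^L$ be the rows of $S$, and let $A\in\mathbb R^{M\times N}$ be the mixing matrix. We observe

$$Y=X+E,\qquad X=AS. \tag{1}$$

Rows are called *observations* and columns are called *samples*. The rows of $X$ are $x_1,\dots,x_M$. We keep the four hypotheses of [1, Theorem 1]:

**(A1)** $S$ is entrywise non-negative.

**(A2)** For each $j$ there is a *pure sample* $\ell_j$ at which $s_j$ is positive and all other sources vanish.

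**(A3)** $A\mathbf 1=\mathbf 1$.

**(A4)** $A$ has rank $N$.

The errors are limited by known integers $p,q,h\ge0$. Put $k=p+3h$. We add the following assumptions, whose terms are defined in Section 3.1.

**(B1)** After deleting an unknown set $\mathcal H$ of at most $h$ rows, $E$ has at most $p$ nonzero entries per column and at most $q$ per row.

**(B2)** The range of $A$ is $k$-spread. If $h>0$, it is certifiably $k$-spread.

**(B3)** The span of $s_1,\dots,s_N$ is certifiably $q$-spread.

Under (B1) the errors may depend on $A$ and $S$, and may hit the pure samples. Missing values can be filled in arbitrarily and counted as errors. (B2) and (B3) provide redundancy across channels and across samples. Both are void when $p=q=h=0$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\preceq$ is the semidefinite order. We write $\mathcal G$ for the complement of $\mathcal H$, and $I_J$ for the diagonal projector onto the coordinates in $J$. For a set $T$ of matrix positions, $R_T$ is $R$ with all entries outside $T$ set to zero.

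## 3. ROBUST BSS CRITERION BY CONVEX ANALYSIS

We begin with the notion of spread, then recover the source affine hull, and finally state the criterion.

### 3.1. Spread Subspaces and Their Certificates

Fix $\eta=1/200$. A subspace of $\mathbb R^m$ is *$r$-spread* if each of its vectors $z$ satisfies $\|I_Jz\|^2\le\eta\|z\|^2$ whenever $|J|\le r$.

For $r\ge1$, let $\mathcal C_r$ be the set of symmetric $m\times m$ matrices $\Gamma$ with the following property. There are matrices $K,Q_0,\dots,Q_m$, with entries in $[-200,200]$ and $Q_0\succeq0$, such that

$$u^T\Gamma u+2u^T(I-D_\theta)Ku-\sum_{n=1}^m(\theta_n-\theta_n^2)\,u^TQ_nu-(r-\|\theta\|^2)\,u^TQ_0u \tag{2}$$

is a sum of squares of polynomials in $u,\theta\in\mathbb R^m$. Here $D_\theta=\operatorname{diag}(\theta)$. Equivalently, (2) has a positive semidefinite Gram matrix in the monomials $u_i$ and $\theta_nu_i$. Thus $\mathcal C_r$ is a closed convex set with a semidefinite description of polynomial size. Let $\mathcal C_0$ consist of all symmetric matrices.

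A subspace with orthogonal projector $P$ is *certifiably $r$-spread* if $\eta I-P\in\mathcal C_r$.

**Lemma 1.** *Let $\Gamma\in\mathcal C_r$.*

*(a) $u^T\Gamma u\ge0$ for every $u$ with at most $r$ nonzero entries.*

*(b) If $\Gamma'\succeq I_J\Gamma I_J$ for some set $J$, then $\Gamma'\in\mathcal C_r$.*

*(c) If $\Gamma=\eta I-B$ and $0\preceq B\preceq I$, then $\|I_JBu\|^2\le\eta\|u\|^2$ for all $u$ and all $|J|\le r$.*

All proofs are in Section 7. By (c), a certifiably spread subspace is spread. The next lemma supplies certificates.

**Lemma 2.** *Let $U$ have orthonormal columns and let $r\ge1$. The range of $U$ is certifiably $r$-spread if either*

*(i) every row of $U$ has squared norm at most $\eta/r$, or*

*(ii) $(\eta^2/r)\|\theta\|^2\|w\|^2-\|U^TD_\theta Uw\|^2$ is a sum of squares in $(\theta,w)$.*

### 3.2. Recovery of the Signal Affine Hull

We maintain an estimate $Z$ of $X$, with rows $z_i$, starting from $Z=Y$. One *round* has three steps.

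**Step 1 (weight the observations).** If $h=0$, put $W=I$. Otherwise, over $W=\operatorname{diag}(w_1,\dots,w_M)$ and symmetric $\Theta$, solve

$$\min\ \|\Theta^{1/2}[Z,\mathbf 1]\|\quad\text{s.t.}\quad 0\preceq W\preceq I,\ \ \operatorname{tr}W\ge M-h,\ \ 0\preceq\Theta\preceq I,\ \ \tfrac12\Theta-\tfrac14W\in\mathcal C_k. \tag{3}$$

**Step 2 (predict the samples from one another).** Over symmetric $L\times L$ matrices $B$, solve

$$\min\ \|W^{1/2}Z(I-B)\|\quad\text{s.t.}\quad 0\preceq B\preceq I,\ \ \eta I-B\in\mathcal C_q. \tag{4}$$

**Step 3 (replace the worst entries).** Call a set of positions *admissible* if it has at most $k$ elements per column and $q$ per row. Put $R=Y-ZB$, choose an admissible $T$ maximizing $\|R_T\|$, and set $Z^+=Y-R_T$.

The squared objective of (3) is linear in $\Theta$, so (3) and (4) are semidefinite programs. Step 3 is a maximum-weight bipartite matching problem with degree bounds, which is solved by minimum-cost flow.

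A round has *accuracy* $\tau$ if Steps 1 and 2 return feasible points within $\tau$ of the optimal values, and $R$ is computed with an error of norm at most $\tau$. Progress is measured by

$$\delta(Z)=\|I_{\mathcal G}(Z-X)\|.$$

Let $\mathcal V=\operatorname{span}\{(s_j,1):1\le j\le N\}\subset\mathbb R^{L+1}$. Note that $(z,1)\in\mathcal V$ exactly when $z\in\operatorname{aff}\{s_1,\dots,s_N\}$.

**Lemma 3.** *Assume (A3), (B1) and (B2). For any $Z$, Step 1 with accuracy $\tau$ gives*

$$\sum_{i=1}^Mw_i\operatorname{dist}\big((z_i,1),\mathcal V\big)^2\le9\,(\delta(Z)+\tau)^2.$$

The sum includes the rows in $\mathcal H$. A failed observation therefore keeps its weight only if it is close to a legitimate mixture.

**Proposition 1.** *Assume (A3), (A4) and (B1)–(B3), and let $Y=X+E+V$, where $V$ is any additional noise. For any $Z$, a round of accuracy $\tau$ gives*

$$\delta(Z^+)\le0.8\,\delta(Z)+3\tau+4\|V\|.$$

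The reason is that the prediction error splits as $X-ZB=X(I-B)-(Z-X)B$. The first term cannot concentrate within a column, by (B2). The second is small on any $q$ entries of a row, by the constraint on $B$. Neither estimate involves $N$.

### 3.3. Extreme Points and Perfect Blind Separation

Return to model (1). Let $Z^{(t)}$ be the estimate after $t$ exact rounds, and let $w^{(t)}$ be the weights computed from it. *Retain* observation $i$ if $z_i^{(t)}$ converges and $w_i^{(t)}\ge1/2$ for infinitely many $t$. Denote its limit by $\hat x_i$.

**Theorem 1. (Robust BSS criterion)** *Assume (A1)–(A4) and (B1)–(B3). Then $\delta(Z^{(t)})\le0.8^t\|E\|$, and the retained limits $\hat x_i$ have the same affine hull as the sources. Write this hull as $\{\mathbf C\alpha+\mathbf d\}$, with $\mathbf C$ of full column rank. The polyhedron*

$$\mathcal F=\{\alpha:\ \mathbf C\alpha+\mathbf d\in\mathbb R_+^L\}$$

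*has exactly $N$ extreme points, and their images under $\alpha\mapsto\mathbf C\alpha+\mathbf d$ are $s_1,\dots,s_N$.*

For $p=q=h=0$, every estimate equals $X$ and the statement is Theorem 1 of [1].

## 4. BSS METHOD BASED ON THE ROBUST CRITERION

For rational data, no limit is needed. Call a fraction *$b$-bit* if its numerator and denominator have modulus at most $2^b$, where $b\ge1$. Put

$$\Lambda=\sqrt{L+1}\;2^{b(L+1)},$$

and let $\varepsilon$ be the largest power of two below $\Lambda^{-(M+1)}/(5+\sqrt L)$. The method is as follows.

1. Run $t$ rounds with accuracy $\tau=\varepsilon/32$, where $t$ is the least integer with $0.8^t\,2^{b+1}\sqrt{ML}\le\varepsilon/2$. Then run Step 1 once more.
2. Keep each row that has weight at least $1/2$ and whose entries all lie within $\varepsilon$ of $b$-bit fractions. Round these rows to those fractions, obtaining $\hat X$.
3. Among the nonzero columns of $\hat X$, keep one on each ray. Let $G$ consist of those that are not non-negative combinations of the others.
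4. Solve $G\lambda=\mathbf 1$ and output the rows of $(G\operatorname{diag}\lambda)^\dagger\hat X$.

**Theorem 2.** *Assume (A1)–(A4) and (B1)–(B3), and let $X$ and $Y$ have $b$-bit entries. Given $Y,p,q,h,b$, the method outputs exactly $s_1,\dots,s_N$, up to order. It runs in deterministic time polynomial in $M$, $L$ and $b$.*

## 5. EXAMPLES AND COMPARISON

Our comparison is analytical; no numerical experiments are reported. Let $\Pi$ and $P$ be the orthogonal projectors onto the range of $A$ and the span of the sources. The coherence of $X$ is

$$\mu=\max\Big\{\tfrac MN\max_i\Pi_{ii},\ \tfrac LN\max_nP_{nn}\Big\}.$$

By Lemma 2(i), (B2) and (B3) hold whenever $k\le M/(200\mu N)$ and $q\le L/(200\mu N)$. This matches the order of the guarantees in [12], [13].

Lemma 2(ii) gives more. Call a distribution on $\mathbb R^N$ *$\nu$-regular* if its second moment matrix is nonsingular and it is an affine image of a vector $\xi\in\mathbb R^N$ with independent entries of mean 0, variance 1 and modulus at most $\nu$.

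For example, $\frac1N\mathbf 1+\frac1{2\nu N}(I-\frac1N\mathbf 1\mathbf 1^T)\xi$ is a regular, non-negative mixing row with unit sum. Regular non-negative source vectors can have any nonsingular covariance, by taking the mean large enough.

**Proposition 2. (Constant error fraction)** *For each $\nu$ there are $c,C_0>0$ with the following property. Let the rows of $A$ be i.i.d. from a $\nu$-regular distribution with unit coordinate sum. Let $L-N$ columns of $S$ be i.i.d. from a $\nu$-regular distribution on $\mathbb R^N_+$ with second moment $\Sigma$. Let the remaining columns be fixed pure samples $s[\ell_j]$, one per source, with $\sum_j\|\Sigma^{-1/2}s[\ell_j]\|^4\le L$. Suppose $L\ge C_0N^2\log2N$.*

*In each case below there are $p,q,h$, depending only on $M,L,\nu$, such that with probability at least $0.99$ the hypotheses of Theorem 1 hold simultaneously for all the stated $E$.*

*(a) $M\ge C_0N$, and $E$ has at most $cM$ nonzero entries per sample and $cL$ per observation.*

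*(b) $M\ge C_0N^2\log2N$, and $E$ has at most $cM$ nonzero entries per sample.*

The order $M$ is best possible. With $\lceil M/2\rceil$ errors, any two values of a sample can be corrupted into the same vector.

The standard convex program of robust PCA [10], [11] cannot reach this order for any $X$ of large rank.

**Proposition 3.** *Let $X$ have rank $N$, and let $p\le M$ and $q\le L$ satisfy $pqN>ML$. Let $E$ be the indicator matrix of a $p\times q$ block. Then for no $\lambda>0$ does $X$ minimize $\|X'\|_*+\lambda\|Y-X'\|_1$, where the norms are the nuclear and entrywise $\ell_1$ norms.*

| Method | Adversarial error fraction |
|---|---|
| Criterion of [1] | no errors covered |
| Robust PCA [12]–[14], then [1] | guaranteed up to order $1/(\mu N)$ at best |
| Nuclear plus $\ell_1$ norm, any $\lambda$ | can fail to return $X$ above $N^{-1/2}$ |
| This paper, Proposition 2(a) | constant, per sample and per observation |
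| This paper, Proposition 2(b) | constant per sample, no limit per observation |

**Table 1.** Error tolerance for exact recovery in the model of Proposition 2.

## 6. CONCLUSIONS AND FUTURE WORK

Under the spread conditions (B2) and (B3), the extreme point criterion of [1] extends to adversarial gross errors, and it can be evaluated exactly in polynomial time on rational data. In the models of Proposition 2, the tolerated fraction does not decrease with the number of sources.

The result is theoretical. The constant $c$ is small, so the gain over $1/N$ is asymptotic. For $k\ge1$, (B2) forces $M\ge200N$. The semidefinite programs are also large. Better constants, a faster implementation, and case (b) with $M$ proportional to $N$ are left open.

## 7. APPENDIX

**Proof of Lemma 1.** The case $r=0$ is trivial, so let $r\ge1$.

(a) In (2), take $\theta$ to be the indicator of the support of $u$. The second and third terms vanish, so $u^T\Gamma u\ge(r-\|\theta\|^2)u^TQ_0u\ge0$.

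(b) Substitute $I_Ju$ for $u$ in (2). Since $I_J$ commutes with $D_\theta$, this certifies $I_J\Gamma I_J$, with multipliers $I_JKI_J$ and $I_JQ_nI_J$. Adding a positive semidefinite matrix adds a sum of squares.

(c) By (a), $I_JB^2I_J\preceq I_JBI_J\preceq\eta I$. Hence $I_JB$ has operator norm at most $\sqrt\eta$. ∎

**Proof of Lemma 2.** Put $P=UU^T$, $w=U^Tu$ and $f=Uw$. With $\Gamma=\eta I-P$ and $K=P$, the first two terms of (2) equal

$$\eta\|u-\eta^{-1}D_\theta f\|^2+\|w\|^2-\eta^{-1}\sum_n\theta_n^2f_n^2 .$$

The first summand is a sum of squares, and we set it aside.

In case (i), take $Q_0=P/r$ and $Q_n=0$ for $n\ge1$. What remains of (2) is $\sum_n\theta_n^2(\|w\|^2/r-f_n^2/\eta)$. Each bracket is a non-negative quadratic form in $w$, so this is a sum of squares.

In case (ii), take $Q_0=P/(2r)$ and $Q_n=Pe_ne_n^TP/\eta$, so that $u^TQ_nu=f_n^2/\eta$. With $G_\theta=U^TD_\theta U$, what remains is

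$$\frac{\|w\|^2}2+\frac{\|\theta\|^2\|w\|^2}{2r}-\frac{w^TG_\theta w}\eta=\frac12\Big\|w-\frac{G_\theta w}\eta\Big\|^2+\frac1{2\eta^2}\Big(\frac{\eta^2}r\|\theta\|^2\|w\|^2-\|G_\theta w\|^2\Big).$$

This is a sum of squares by hypothesis. In both cases the multipliers have entries of modulus at most $1/\eta=200$. ∎

**Proof of Lemma 3.** Write $\delta=\delta(Z)$. Let $\bar P$ project onto $\mathcal V$, and put $\Psi=[Z,\mathbf 1](I-\bar P)$. The sum to be bounded is $\|W^{1/2}\Psi\|^2$.

By (A3), $[X,\mathbf 1]=A[S,\mathbf 1]$ has its rows in $\mathcal V$. Hence $\|I_{\mathcal G}\Psi\|\le\delta$, which settles the case $h=0$.

Let $h>0$, and let $U$ be an orthonormal basis of the range of $A$. By (B2), $U^TI_{\mathcal G}U\succeq(1-\eta)I\succeq I/2$. The projector onto the range of $I_{\mathcal G}A$ therefore satisfies

$$\Pi'=I_{\mathcal G}U(U^TI_{\mathcal G}U)^{-1}U^TI_{\mathcal G}\preceq2I_{\mathcal G}\Pi I_{\mathcal G}.$$

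Put $W^*=I_{\mathcal G}$ and $\Theta^*=I_{\mathcal G}-\Pi'$. Then $\Theta^*$ is an orthogonal projector, and

$$\tfrac12\Theta^*-\tfrac14W^*=\tfrac14I_{\mathcal G}-\tfrac12\Pi'\succeq I_{\mathcal G}(\eta I-\Pi)I_{\mathcal G}.$$

By (B2) and Lemma 1(b), $(W^*,\Theta^*)$ is feasible for (3). Since $\Theta^*A=0$ and $\Theta^*=\Theta^*I_{\mathcal G}$, its objective value is $\|\Theta^*(Z-X)\|\le\delta$.

The computed solution thus has $\|\Theta^{1/2}\Psi\|\le\delta+\tau$. As $\Theta\preceq I$,

$$\|\Theta^{1/2}I_{\mathcal H}\Psi\|\le\|\Theta^{1/2}\Psi\|+\|I_{\mathcal G}\Psi\|\le2(\delta+\tau).$$

Each column of $I_{\mathcal H}\Psi$ has at most $h\le k$ nonzero entries. The last constraint of (3) and Lemma 1(a) give

$$\|W^{1/2}I_{\mathcal H}\Psi\|^2\le2\|\Theta^{1/2}I_{\mathcal H}\Psi\|^2\le8(\delta+\tau)^2.$$

The rows in $\mathcal G$ contribute at most $\delta^2$ more. ∎

**Proof of Proposition 1.** Put $\Delta=Z-X$, $\delta=\delta(Z)$ and $\Phi=X(I-B)$.

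*Bounding $\Phi$.* By (B3), the source projector $P$ is feasible for (4). The distance from $z_i$ to the span of the sources is at most $\operatorname{dist}((z_i,1),\mathcal V)$. Lemma 3 therefore gives

$$\|W^{1/2}Z(I-B)\|\le\|W^{1/2}Z(I-P)\|+\tau\le3\delta+4\tau.$$

Since $\Phi=Z(I-B)-\Delta(I-B)$ and $0\preceq I-B\preceq I$,

$$\|W^{1/2}I_{\mathcal G}\Phi\|\le4(\delta+\tau).$$

The diagonal entries of $I-WI_{\mathcal G}$ lie in $[0,1]$ and sum to at most $2h$. So $\|\Phi\|^2-\|W^{1/2}I_{\mathcal G}\Phi\|^2$ is at most the sum of the $2h$ largest squared row norms of $\Phi$. The columns of $\Phi$ lie in the range of $A$, so by (B2) that sum is at most $\eta\|\Phi\|^2$. Hence

$$\|\Phi\|\le\frac{4(\delta+\tau)}{\sqrt{1-\eta}}\le4.02(\delta+\tau).$$

*Bounding the residual on admissible sets.* Write $R=E+F$. Then $F=\Phi-\Delta B+V+F_0$, where $\|F_0\|\le\tau$ is the error in computing $R$.

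Let $T'$ be an admissible set lying in the rows $\mathcal G$. Applying (B2) to each column gives $\|\Phi_{T'}\|\le\sqrt\eta\|\Phi\|$. Applying Lemma 1(c) to each row gives $\|(\Delta B)_{T'}\|\le\sqrt\eta\,\delta$. Therefore

$$\|F_{T'}\|\le g:=\sqrt\eta\,(5.02\,\delta+4.02\,\tau)+\tau+\|V\|. \tag{5}$$

*Thresholding.* Let $\Omega$ be the support of $I_{\mathcal G}E$, and let $T_0$ be the part of $T$ in the rows $\mathcal G$. The set $(T\setminus T_0)\cup\Omega$ has at most $h+p\le k$ elements per column and at most $q$ per row, so it is admissible. Optimality of $T$ gives $\|R_\Omega\|\le\|R_{T_0}\|$. Removing the common positions and using (5),

$$\|R_{\Omega\setminus T_0}\|\le\|R_{T_0\setminus\Omega}\|=\|F_{T_0\setminus\Omega}\|\le g.$$

Since $E=R-F$, it follows that $\|E_{\Omega\setminus T_0}\|\le2g$. Now

$$I_{\mathcal G}(Z^+-X)=E_{\Omega\setminus T_0}-F_{T_0}+I_{\mathcal G}V,$$

and the first two terms have disjoint supports. Thus $\delta(Z^+)\le\sqrt5\,g+\|V\|$. As $\sqrt{5\eta}<0.159$, the coefficients of $\delta$, $\tau$ and $\|V\|$ are below $0.8$, $3$ and $4$. ∎

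**Proof of Theorem 1.** The rate is Proposition 1 with $\tau=0$ and $V=0$. In particular, $z_i^{(t)}\to x_i$ for every $i\in\mathcal G$. Lemma 3, applied at the times when $w_i^{(t)}\ge1/2$, shows that every retained limit lies in $\operatorname{aff}\{s_1,\dots,s_N\}$. The matrix of retained limits is therefore $\hat X=\hat AS$, with $\hat A\mathbf 1=\mathbf 1$.

At any time at most $2h$ weights are below $1/2$. Hence at most $2h$ rows have weight below $1/2$ for all large $t$. So $\hat A$ can be taken to contain all but at most $3h$ rows of $A$.

If $\hat Aw=0$, then $Aw$ has at most $3h\le k$ nonzero entries. By (B2) and (A4), $w=0$. Thus $\hat A$ has rank $N$. It follows that $S=\hat A^\dagger\hat X$ and $\hat A^\dagger\mathbf 1=\mathbf 1$, so the two affine hulls coincide.

The rest is the argument of [1]. By (A1) and (A2), an affine combination of the sources is non-negative exactly when its coefficients are. By (A2), the sources are linearly independent. Hence $\alpha\mapsto\mathbf C\alpha+\mathbf d$ is an affine bijection from $\mathcal F$ onto the simplex with vertices $s_1,\dots,s_N$. ∎

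**Proof of Theorem 2.** *Correctness.* Initially $\delta\le2^{b+1}\sqrt{ML}$. By Proposition 1, the final estimate has $\delta\le\varepsilon/2+15\tau$, so $\delta+\tau\le\varepsilon$.

Distinct $b$-bit fractions differ by at least $2^{-2b}>2\varepsilon$. The rounding is therefore unique, and continued fractions compute it. Every row in $\mathcal G$ with weight at least $1/2$ is kept and rounds to $x_i$.

By Lemma 3, every kept and rounded row $\hat x_i$ satisfies

$$\operatorname{dist}((\hat x_i,1),\mathcal V)\le(\sqrt{18}+\sqrt L)\,\varepsilon<\Lambda^{-(M+1)}.$$

The space $\mathcal V$ has a basis consisting of $N$ rows of $[X,\mathbf 1]$. Clearing denominators in these rows and in $(\hat x_i,1)$ uses factors at most $\Lambda$ and gives integer vectors of norm at most $\Lambda$. By the Gram determinant formula and Hadamard's inequality, the distance above is either zero or at least $\Lambda^{-(N+1)}$. Since $N\le M$, it is zero.

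As in the proof of Theorem 1, $\hat X=\hat AS$, where $\hat A$ has rank $N$ and unit row sums. By (A1) and (A2), the columns of $\hat X$ generate the same simplicial cone as those of $\hat A$. Hence, up to column order, $G=\hat AD$ for a positive diagonal matrix $D$. The unique solution of $G\lambda=\mathbf 1$ is $D^{-1}\mathbf 1$, so the output is $\hat A^\dagger\hat X=S$.

*Running time.* We use the following consequence of the ellipsoid method [20]. Suppose a convex body has a polynomial-time membership test, a known inner ball and a known outer ball. Then a rational convex quadratic function can be minimized over it, to additive error $\tau^2$ and at a feasible rational point, in time polynomial in the encoding lengths and $\log(1/\tau)$.

Apply this to the squared objectives of (3) and (4). Include the multipliers and the Gram matrix of (2) among the variables, and work in the affine space defined by the Gram identity. (The constraint involving $\mathcal C_0$ is simply omitted.)

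For the outer ball, note that $W,\Theta,B$ and the multipliers are bounded. The monomials $u_i,\theta_nu_i$ are orthonormal under the standard Gaussian measure. So the trace of the Gram matrix is the Gaussian mean of (2), which is polynomially bounded.

For the inner ball, take $B=\eta I/2$ in (4). In (3), take $W=(1-\frac1{2M})I$ and $\Theta=\frac34I$. In both cases the matrix required to lie in $\mathcal C_r$ is $\gamma I$, with $\eta/2\le\gamma\le1$. Choose $Q_0=\gamma I/(2r)$ and all other multipliers zero. Then (2) equals

$$\tfrac\gamma2\|u\|^2\,(1+\|\theta\|^2/r),$$

which has a positive definite diagonal Gram matrix. All inequalities hold with inverse polynomial slack, as required.

Both $t$ and $\log(1/\tau)$ are polynomial in $M,L,b$. Round $R$ to one fixed dyadic grid of sufficient accuracy in every round. Since $\|Z^+\|\le\|Y\|+\|Z\|+\tau$, all iterates have polynomial bit length. The remaining operations are minimum-cost flows, linear programs and linear algebra. ∎

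**Proof of Proposition 2.** Implied constants depend only on $\nu$. We use two results from [21].

- *Theorem 5.39.* Let an $m\times N$ matrix have independent sub-Gaussian rows with second moment $I$. With probability at least $1-2e^{-c_1t^2}$, its singular values lie within $C_1\sqrt N+t$ of $\sqrt m$. The constants depend only on the sub-Gaussian norm.
- *Theorem 5.44.* Let $m$ independent vectors in $\mathbb R^d$ have norm at most $\rho$ and common second moment $\Sigma_0$. Put $\beta=t\rho/\sqrt m$. With probability at least $1-2de^{-c_2t^2}$, their empirical second moment is within $\max\{\|\Sigma_0\|_{\rm op}^{1/2}\beta,\beta^2\}$ of $\Sigma_0$ in operator norm.

Multiply a regular vector by the inverse square root of its second moment. The result is $v=\bar v+H\xi$, with $\bar v\bar v^T+HH^T=I$. Thus $\|\bar v\|\le1$ and $\|H\|_{\rm op}\le1$. Consequently $\|v\|=O(\sqrt N)$, and $v$ has sub-Gaussian norm $O(1)$ by Hoeffding's inequality. For symmetric $Q$,

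$$\operatorname{Var}(\xi^TQ\xi)=\sum_jQ_{jj}^2(\mathbb E\xi_j^4-1)+2\sum_{j\ne l}Q_{jl}^2=O(\|Q\|^2).$$

Expanding $v^TQv$ into constant, linear and quadratic terms in $\xi$ gives

$$\operatorname{Var}(v^TQv)=O(\|Q\|^2). \tag{6}$$

*Spread of the range of $A$.* Whitening the rows does not change the range. Apply Theorem 5.39, with $t=\sqrt M/100$, to the whitened matrix and to each of its submatrices with $\lfloor c_0M\rfloor$ rows. There are at most $(e/c_0)^{c_0M}$ such submatrices.

For small $c_0$ and large $C_0$, a union bound shows the following with probability at least $0.999$. The whole matrix has least singular value at least $0.98\sqrt M$, and each submatrix has operator norm at most $0.03\sqrt M$. Since $(0.03/0.98)^2<\eta$, (A4) holds and the range is $\lfloor c_0M\rfloor$-spread.

*Certificate for the sources.* Let $v_n=\Sigma^{-1/2}s[n]$, where $s[n]$ is column $n$ of $S$. Put $O_n=v_nv_n^T-I$ for the random samples and $O_n=v_nv_n^T$ for the pure ones. For the random samples, $\operatorname{vec}O_n$ has norm $O(N)$, and by (6) its second moment has operator norm $O(1)$.

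Apply Theorem 5.44 to the random $v_n$ and $\operatorname{vec}O_n$, with $t^2$ a large multiple of $\log2N$. The pure samples satisfy $\sum_j\|O_{\ell_j}\|^2\le L$. For large $C_0$, with probability at least $0.999$,

$$\hat\Sigma:=\sum_nv_nv_n^T\succeq\tfrac L2I,\qquad\Big\|\sum_n\theta_nO_n\Big\|^2\le C_2L\|\theta\|^2\ \text{ for all }\theta. \tag{7}$$

Write $f\le_{\rm sos}g$ if $g-f$ is a sum of squares. This relation holds for every valid inequality between quadratic forms. By Lagrange's identity it holds for the Cauchy–Schwarz inequality. It is preserved by polynomial substitution and by multiplication with sums of squares.

Let $\sigma(\theta)$ be the sum of the $\theta_n$ over the random samples, and put

$$G_\theta=\sum_n\theta_nv_nv_n^T=\sigma(\theta)I+\sum_n\theta_nO_n.$$

Then

$$\|G_\theta w\|^2\le_{\rm sos}2\sigma(\theta)^2\|w\|^2+2\Big\|\sum_n\theta_nO_n\Big\|^2\|w\|^2\le_{\rm sos}2(1+C_2)L\|\theta\|^2\|w\|^2 .$$

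The matrix $U$ with rows $v_n^T\hat\Sigma^{-1/2}$ is an orthonormal basis of the source span, and $U^TD_\theta U=\hat\Sigma^{-1/2}G_\theta\hat\Sigma^{-1/2}$. Using the first part of (7) twice,

$$\|U^TD_\theta Uw\|^2\le_{\rm sos}\frac{8(1+C_2)}L\|\theta\|^2\|w\|^2.$$

Decrease $c_0$ so that $c_0\le\eta^2/(8+8C_2)$. By Lemma 2(ii), the source span is certifiably $r$-spread for every $r\le c_0L$. If $M\ge C_0N^2\log2N$, the same argument without pure samples applies to the rows of $A$. Its range is then certifiably $r$-spread for every $r\le c_0M$.

*Choice of parameters.* Put $c=c_0^2/4$, $p=\lfloor cM\rfloor$ and $q=\lfloor c_0L\rfloor$. In case (a), take $h=0$. In case (b), at most $pL/(q+1)\le p/c_0$ observations contain more than $q$ errors, so (B1) holds with $h=\lfloor p/c_0\rfloor$. In both cases $k\le4p/c_0\le c_0M$. Finally, (A1)–(A3) hold by construction. ∎

**Proof of Proposition 3.** Suppose $X$ is a minimizer, with compact singular value decomposition $X=U_1DU_2^T$. For small $t>0$, replacing $X$ by $X-tU_1U_2^T$ lowers the nuclear norm by $tN$. It raises the second term by at most $\lambda t\|U_1U_2^T\|_1\le\lambda t\sqrt{MLN}$. Hence $\lambda\ge\sqrt{N/(ML)}$.

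Replacing $X$ by $Y$ raises the nuclear norm by at most $\|E\|_*=\sqrt{pq}$ and lowers the second term by $\lambda pq$. Hence $\lambda\le1/\sqrt{pq}$. The two bounds give $pqN\le ML$, a contradiction. ∎
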